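\documentclass[pre,11pt,reprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\vec}{\mathbf}
\newcommand{\mat}{\mathbf}
\newcommand{\Ord}{\mathrm{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Message passing on networks with overlapping loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing is exact on trees.  Cantwell and Newman extended it to a series of approximations, for percolation and for matrix spectra, whose $r$th member is exact on networks with no primitive cycle longer than~$r+2$.  This condition confines the loops to pieces of small diameter joined at single nodes, and for every~$r$ it fails on a long enough strip of triangles.  In this paper we give a series of local message passing equations for the same two problems whose $r$th member is exact on those networks and also on every network with no \emph{chordless} cycle longer than~$r+2$, however its loops overlap.  The member with $r=1$ already solves all chordal networks.  The equations converge on any finite network.  When the condition on chordless cycles holds only inside balls of radius~$r+4$, they are exact for the network obtained by keeping the short loops and unrolling the others.  We also prove two optimality results.  On a class of networks closed under node deletion, no local method that ignores node labels can be exact unless the chordless cycles have bounded length.  And for percolation with edge-dependent probabilities there are chordal networks on which any exact method of bounded range, subject to a continuity and uniqueness assumption, needs messages as large as ours, up to a factor that depends only on the range.
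\end{abstract}

\maketitle

\section{Introduction}
Many properties of a network can be calculated by letting its nodes exchange messages that satisfy a set of local, self-consistent equations.  Two standard examples are the sizes of percolation clusters~\cite{KNZ14} and the spectra of sparse matrices~\cite{RCKT08}.  The usual equations treat the neighbors of a node as independent, which is correct on a tree but not in the presence of loops.  Cantwell and Newman~\cite{CN19} addressed this difficulty with a series of approximations in which each node receives messages from all the nodes with which it shares a short loop.  They showed that the $r$th approximation is exact on networks whose primitive cycles have length at most~$r+2$.

This hypothesis, however, is more restrictive than it sounds.  It implies that any two nodes on a common cycle are within distance $r/2+1$ of each other, so that the network consists of pieces of small diameter, joined in tree-like fashion at single nodes.  Short loops may be plentiful, but they may not overlap to form extended structures.  A strip of triangles, each sharing an edge with the next, violates the hypothesis once it has $r+3$ nodes, and we will see that the $r$th approximation then gives the wrong answer.

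In this paper we remove this restriction.  We construct a series of message passing equations whose $r$th member is exact under the hypothesis of Ref.~\cite{CN19} and is also exact whenever the \emph{chordless} cycles of the network have length at most~$r+2$.  The equations are built from neighborhoods of bounded radius, they are defined and convergent on every finite network, and for $r=0$ they are the standard ones.  On networks that satisfy the chordless condition only locally they still account exactly for all the short loops and their overlaps, and the error is exponentially small in the length of the shortest loop that cannot be built from short ones.  We then show that the results are in two senses the best possible.  For label-free local methods and classes of networks closed under node deletion, a bound on chordless cycles is necessary as well as sufficient.  And the size of our percolation messages, which grows faster than exponentially with the size of the overlaps, is in the worst case unavoidable for a broad class of methods.

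Several authors have developed the approach of Ref.~\cite{CN19}.  Kirkley \textit{et~al.}~\cite{KCN21} carried it over to spin models, under the same hypothesis.  Hack~\cite{Hack25a,Hack25b} reduced its cost by working with intersections of neighborhoods, again with exactness when all loops through a node lie in its neighborhood.  Yang \textit{et~al.}~\cite{YWL26} treated factor graphs and proved exactness when every loop has length at most~$r+2$.  Wang and Du~\cite{WD26} gave a version for random graph ensembles and found numerically that its accuracy is governed by the way neighborhoods overlap.  None of these exactness results covers long strips of triangles at a fixed order.

A second line of work uses messages that refer to several nodes at once.  The junction tree algorithm~\cite{LS88} and its counterpart for network reliability~\cite{Rosenthal77} are exact and fast on networks of bounded treewidth, which include the networks with bounded degree and bounded chordless cycles~\cite{BT97}.  It is thus well known that such networks can be solved efficiently.  These algorithms, however, start from a decomposition of the entire network, and they become impractical when many long loops are present, which is the situation that message passing is meant for.  Generalized belief propagation~\cite{YFW05} needs no such decomposition, and with the maximal cliques as regions it is exact for spin models on chordal networks, but in general its exactness depends on a suitable choice of regions.  Exact finite systems of equations are also known for random walks~\cite{Woess87} and percolation~\cite{Spakulova09} on infinite tree-like graphs with a given periodic structure.

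Our contribution is a single local rule, applicable to any network, that produces the right multi-node messages by itself.  It borrows the idea of cutting a network along breadth-first layers, which appears in the theory of ends~\cite{MS85} and in metric graph theory~\cite{CD00,DG07}.  The point is that under our hypotheses each cut can be found from the previous one by looking only a bounded distance ahead, without knowing where the search began, so that one set of messages serves all nodes.

\section{Message passing}
\label{sec:mp}
Let $G$ be a connected simple network, finite with $n$ nodes unless we say otherwise.  The ball~$B_t(i)$ consists of the nodes within distance~$t$ of node~$i$ and all edges between them.  A cycle is \textit{chordless} if no edge joins two of its nonconsecutive nodes, and $G$ is \textit{chordal} if its only chordless cycles are triangles.

We consider two problems.  In bond percolation each edge~$e$ is occupied independently with probability~$p_e$, and we want the generating function
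\begin{equation}
H_i(z) = \sum_{s=1}^\infty \pi_i(s)\,z^s, \qquad 0\le z<1,
\end{equation}
where $\pi_i(s)$ is the probability that the cluster of~$i$ has $s$ nodes.  In the spectral problem $\mat{A}$ is a real symmetric matrix whose off-diagonal elements vanish except on the edges of~$G$, and we want
\begin{equation}
g_i(z) = \bigl[(z\mat{I}-\mat{A})^{-1}\bigr]_{ii}, \qquad \eta=\mathrm{Im}\,z>0.
\end{equation}
The spectral density at resolution~$\eta$ is the imaginary part of $-(n\pi)^{-1}\sum_i g_i(z)$.

In the method of Ref.~\cite{CN19} the neighborhood~$N_i^{(r)}$ consists of the edges at~$i$ and all cycles through~$i$ of length at most~$r+2$.  Each node~$j$ of the neighborhood sends $i$ a single number, calculated from the edges of $N_j^{(r)}$ that are not in~$N_i^{(r)}$, and these contributions are treated as independent.  We take the hypothesis on primitive cycles in the form in which the derivations use it, namely that for every~$i$ all cycles through~$i$ lie in~$N_i^{(r)}$.

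To see what goes wrong when loops overlap, let $r\ge1$ and join the nodes $1,\dots,r+3$ whenever they differ by one or two.  This is a strip of triangles, and it is chordal.  The neighborhood of node~1 contains everything except the last node and its two edges, while the neighborhoods of nodes $r+1$ and $r+2$ are the whole network.  Both of these nodes therefore report the two missing edges to node~1.  If all edges are occupied, each sends the message~$z^3$, the remaining $r-1$ senders send~$z$, and the method returns $H_1(z)=z^{r+6}$ in place of~$z^{r+3}$.  The two nodes ought to have sent a joint message.

We therefore attach messages to sets of edges.  Fix the order~$r\ge0$ and let
\begin{equation}
d = \lfloor r/2 \rfloor + 1.
\end{equation}
A \textit{port} is a nonempty set~$F$ of directed edges whose set of tails~$S_F$ is disjoint from its set of heads~$U_F$, and whose tails are pairwise within distance~$d$ in~$G$.  For each node~$i$ we also introduce a \textit{root}, which behaves like a port with no edges and the single head~$i$.

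An \textit{exit} of a port or root~$F$ is a directed edge $u\to v$ such that $u\in U_F$, $v\notin U_F$, and $v\to u$ is not in~$F$.  We divide the exits into new ports, the \textit{children} of~$F$, in two steps.
\begin{enumerate}
\item Call two exits \textit{linked} if their heads coincide or are joined by a path of length at most~$r$ that avoids~$U_F$.  Group together all exits connected by chains of links.
\item A group whose tails are pairwise within distance~$d$ becomes one child.  Any other group is split into one child for each of its tails.
\end{enumerate}
There is one message for each port that descends from a root, and it is calculated from the messages of the children of that port.  For $r=0$ these ports are single directed edges, as in standard message passing.

The construction is local.  From any tail of~$F$, the heads of the exits are within distance~$d+2$, the paths of step~1 are within $d+2+\lfloor r/2\rfloor$, and the paths needed to test distances in step~2 are within $d+1+\lfloor d/2\rfloor$.  Hence the children of~$F$ are determined by the ball of radius~$r+3$ around any one of its tails, or around~$i$ in the case of a root.  For fixed $r$ and fixed maximum degree there are $\Ord(n)$ ports, each of bounded size.

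What the messages describe is a network~$\hat G_i$ that we call the \textit{unfolding} of $G$ from~$i$.  We begin with one copy of~$i$.  For each child~$F$ of the root we add a copy of~$U_F$, together with the edges inside~$U_F$, and attach it by copies of the edges in~$F$.  We then do the same for the children of each~$F$, attaching them to the copy of~$U_F$ just made, and continue in this way, always with fresh copies of the heads.  We write $\hat G_F$ for the part that grows from a port~$F$, including its tails.

Every edge at a head of~$F$ is of exactly one of three kinds: it belongs to~$F$, or it lies inside~$U_F$, or it is an exit and belongs to exactly one child.  Thus the edges at any copy of a node correspond one-to-one with the edges at the node itself.  In other words $\hat G_i$ is a \textit{cover} of~$G$, possibly an infinite one, and it equals $G$ if no node is copied twice.  Copies inherit the probabilities~$p_e$ and the elements of~$\mat{A}$.

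The equations for the messages are Eqs.~\eqref{eq:perc} and~\eqref{eq:spec} below.  We denote the resulting estimates by $\hat H_i(z)$ and~$\hat g_i(z)$.  To state our main result we need one more term.  A tree decomposition is a collection of node sets, called bags, arranged in a tree so that every edge lies in a bag and the bags containing any one node form a nonempty subtree.  The \textit{tree-length}~\cite{DG07} is the least~$\lambda$ for which the bags can be chosen with their nodes pairwise within distance~$\lambda$ in~$G$.

\begin{theorem}
\label{thm:exact}
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $G$ has no chordless cycle longer than $r+2$;
\item[(b)] for every $i$, all cycles through $i$ lie in $N_i^{(r)}$;
\item[(c)] $G$ has tree-length at most $r/6$.
\end{enumerate}
Then the equations of order~$r$ have a unique solution, and $\hat H_i=H_i$ and $\hat g_i=g_i$ at every node.  For fixed $r$ and fixed maximum degree, all $n$ values at a given~$z$ are obtained in $\Ord(n)$ arithmetic operations.
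\end{theorem}

Case~(b) is the hypothesis of Ref.~\cite{CN19}, so no network is lost.  Case~(a) adds all chordal networks at $r=1$, ladders at $r=2$, and so forth.  Case~(c) reaches further still.  Hamann and Wei{\ss}auer~\cite{HW16} proved that if a network with cycles has treewidth~$k$, and each of its cycles is a sum modulo~2 of cycles of length at most~$\ell$, then it has a tree decomposition into connected bags of at most $k(\ell-2)+1$ nodes.  Every such network, for instance a square-lattice strip of fixed width and any length, is therefore solved at order $6k(\ell-2)$.

When none of the hypotheses holds the equations still have a definite meaning.

\begin{theorem}
\label{thm:any}
On any finite network and at any order, iteration from the starting values given in Section~\ref{sec:loops} converges to a solution, and $\hat H_i$ and $\hat g_i$ are the exact values at the root of~$\hat G_i$.  Moreover
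\begin{equation}
\hat H_i^{(0)}(z) \le \hat H_i(z) \le H_i(z),
\label{eq:sandwich}
\end{equation}
where $\hat H_i^{(0)}$ is the standard ($r=0$) estimate.
\end{theorem}

The case of most interest lies between these two, where short loops overlap and long loops are present as well.  Imagine gluing a disk onto every cycle of length at most~$r+2$, and call a closed walk \textit{contractible} if it can be shrunk to a point in the resulting complex.  The nodes and edges of the universal cover of the complex form a network~$\tilde G$, known as the $(r+2)$-local cover~\cite{DJKK22}.  A closed walk in~$G$ lifts to a closed walk in~$\tilde G$ if and only if it is contractible, so $\tilde G$ keeps everything that is built from short loops and unrolls the rest.

\begin{theorem}
\label{thm:long}
Suppose that no ball of radius $r+4$ in~$G$ contains a chordless cycle longer than~$r+2$.  Then $\hat G_i=\tilde G$ for every~$i$, so the equations of order~$r$ are exact for~$\tilde G$.  If, in addition, all closed walks from~$i$ of length less than~$L$ are contractible, where $L\ge2$, then
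\begin{align}
0 \le H_i(z)-\hat H_i(z) &\le z^{\lfloor L/2\rfloor}, \label{eq:errH}\\
\bigl|g_i(z)-\hat g_i(z)\bigr| &\le \frac{2}{\eta\sinh[L\arsinh(\eta/\kappa)]}, \label{eq:errg}
\end{align}
where $\kappa>0$ is any upper bound on the sums $\sum_v|A_{uv}|$.
\end{theorem}

The first hypothesis can be checked locally.  It holds with $r=1$, for example, if we take any network of sufficiently large girth and join every two nodes that have a common neighbor, since the same operation on a tree gives a chordal network.

\section{Message passing on networks with overlapping loops}
\label{sec:loops}
We now derive the equations for our two problems, proving Theorem~\ref{thm:any} as we go.  Theorems~\ref{thm:exact} and~\ref{thm:long} then reduce to statements about the unfolding, which we prove for both problems together.

\subsection{Percolation}
Add to the network a ghost node~$*$ and join each ordinary node to it independently with probability~$1-z$.  A cluster of size~$s$ avoids the ghost with probability~$z^s$ and an infinite cluster does so with probability zero, so $H_i(z)$ is the probability that $i$ is not connected to~$*$.

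The message~$\mu_F$ of a port is a probability distribution over the partitions of $S_F\cup\{*\}$.  It records which tails are connected, to one another and to the ghost, by what lies beyond the port.  States of this kind are familiar from reliability calculations~\cite{Rosenthal77}.

Let $\gamma$ be the random partition of $S_F\cup U_F\cup\{*\}$ into the components formed by the occupied edges of~$F$, the occupied edges inside~$U_F$, and the edges from $U_F$ to the ghost.  Each child~$F'$ supplies a further partition~$\sigma_{F'}$ of $S_{F'}\cup\{*\}$, which is a subset of $U_F\cup\{*\}$.  Let $J(\gamma,\{\sigma_{F'}\})$ be the result of merging the blocks of all these partitions wherever they intersect and then discarding the heads.  Our message passing equation is
\begin{equation}
\mu_F(\sigma) = \sum_{\{\sigma_{F'}\}} \biggl[\prod_{F'} \mu_{F'}(\sigma_{F'})\biggr]
  \Bigl\langle \delta\bigl(\sigma,J(\gamma,\{\sigma_{F'}\})\bigr) \Bigr\rangle_\gamma ,
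\label{eq:perc}
\end{equation}
where $F'$ runs over the children of~$F$.  The children of the root at~$i$ have the single tail~$i$, and our estimate is the product over them
\begin{equation}
\hat H_i(z) = z \prod_F \mu_F(i\,|\,*),
\label{eq:percout}
\end{equation}
where $i\,|\,*$ is the partition that separates $i$ from the ghost.  For $r=0$ these are the equations of Ref.~\cite{KNZ14}.

We start with every message concentrated on the partition into singletons and update all messages in parallel.  In~$\hat G_F$ the parts that grow from different children have no edges in common, and they meet the rest only at their tails and the ghost.  Hence, by induction, the $k$th iterate of~$\mu_F$ is the distribution of the connections among $S_F\cup\{*\}$ made by the first $k$ generations of~$\hat G_F$, not counting ghost edges at the tails.  Every connection uses a finite path, so in each realization this partition is eventually constant in~$k$.  The iterates therefore converge, their limit solves~\eqref{eq:perc} by continuity, and Eq.~\eqref{eq:percout} is the probability that the root of~$\hat G_i$ is not connected to the ghost.

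To prove~\eqref{eq:sandwich} we use the coupling of Benjamini and Schramm~\cite{BS96}.  Grow the cluster of~$i$ in~$G$ by testing, one at a time, the untested edges from a reached node~$u$ to an unreached node~$v$.  Each reached node has a designated copy in the cover, starting with the root.  To test $uv$ we read the state of its copy at the designated copy of~$u$, and if that is occupied we designate its other end as the copy of~$v$.  Different edges have different copies, so the tests are independent and generate the correct cluster in~$G$.  The designated copies are distinct nodes of the cluster in the cover, which is thus at least as large, and so $\hat H_i\le H_i$.  The unfolding of order zero is the universal covering tree of~$G$, which also covers~$\hat G_i$, and the same argument, with tests made in breadth-first order, gives $\hat H_i^{(0)}\le\hat H_i$.

\subsection{Matrix spectra}
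For the spectral problem the message~$\mat{M}_F$ is a symmetric matrix indexed by~$S_F$.  Let $\mat{A}_F$ be the principal submatrix of~$\mat{A}$ on~$U_F$, and let $\mat{V}_F$ be the $S_F\times U_F$ matrix with elements $A_{su}$ if $s\to u$ is in~$F$ and zero otherwise.  The message passing equation is
\begin{equation}
\mat{M}_F = \mat{V}_F \Bigl( z\mat{I}-\mat{A}_F-\sum_{F'}\mat{M}_{F'} \Bigr)^{-1} \mat{V}_F^T,
\label{eq:spec}
\end{equation}
where the messages of the children are padded with zeros to make them $U_F\times U_F$ matrices.  Our estimate is
\begin{equation}
\hat g_i(z) = \frac{1}{z-A_{ii}-\sum_F \mat{M}_F},
\label{eq:specout}
\end{equation}
with the sum over the children of the root, whose messages are scalars.

We start from $\mat{M}_F=0$.  Let $\mat{K}$ be the copy of~$\mat{A}$ on~$\hat G_F$ with the tails removed, and let $\mat{K}_k$ be the same with all elements outside the first $k$ generations set to zero.  These are self-adjoint operators of norm at most~$\kappa$, so their resolvents $\mat{R}=(z\mat{I}-\mat{K})^{-1}$ and $\mat{R}_k=(z\mat{I}-\mat{K}_k)^{-1}$ exist and have norm at most~$1/\eta$.

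Once $U_F$ is removed, the parts growing from different children are disconnected from one another, and each is coupled to~$U_F$ by~$\mat{V}_{F'}$.  The Schur complement formula then shows, by induction on~$k$, that the inverse in~\eqref{eq:spec} exists at the $k$th iteration and equals the $U_F\times U_F$ block of~$\mat{R}_k$.  Since $\mat{K}_k\to\mat{K}$ strongly and
\begin{equation}
\mat{R}_k-\mat{R} = \mat{R}_k(\mat{K}_k-\mat{K})\mat{R},
\end{equation}
this block converges to the corresponding block of~$\mat{R}$.  The Schur formula for~$\mat{K}$ shows that the limiting messages solve~\eqref{eq:spec}, and one more application at the root shows that \eqref{eq:specout} is the diagonal element of the resolvent on~$\hat G_i$.  This completes the proof of Theorem~\ref{thm:any}.

\subsection{Short loops}
\label{sec:short}
Fix a node~$i$ and write $B_t$ for~$B_t(i)$.  For $t\ge0$ we call a component~$C$ of $G-B_t$ a \textit{branch} at depth~$t$.  Let $F_C$ be the set of edges directed from $B_t$ into~$C$ and $\partial C$ the set of their tails, all of which are at distance exactly~$t$ from~$i$.  We say that $G$ is \textit{narrow} if
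\begin{enumerate}
\item[(N1)] every cycle is a sum modulo~2 of cycles of length at most $r+2$, and
\item[(N2)] for every $i$ and every branch~$C$, the nodes of $\partial C$ are pairwise within distance~$d$.
\end{enumerate}
The three lemmas that follow hold also for infinite networks with finite degrees.  The first says that branches can be recognized locally.  Its proof is a parity argument of the kind used by Tim\'ar~\cite{Timar07}.

\begin{lemma}
\label{lem:link}
If (N1) holds, then any two edges of~$F_C$ are connected by a chain of edges of~$F_C$ in which consecutive heads are joined by a path in~$C$ of length at most~$r$.
\end{lemma}

\textit{Proof.}  Let $E$ be the set of edges of~$F_C$ that can be reached by such chains from a given one.  A cycle of length at most $r+2$ that uses an edge of~$F_C$ meets $C$ in a number of arcs.  Each arc has an edge of~$F_C$ at either end and so has length at most~$r$, which means that these two edges are both in~$E$ or both outside it.  Every cycle of length at most~$r+2$ thus contains an even number of edges of~$E$, and by (N1) so does every cycle.  Now suppose there were edges $e\in E$ and $e'\in F_C\setminus E$.  Joining their heads within~$C$ and their tails within~$B_t$ would give a cycle with exactly one edge of~$E$.  Hence $E=F_C$.~$\square$

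\begin{lemma}
\label{lem:unfold}
If $G$ is narrow, then the ports descending from the root at~$i$ are precisely the sets~$F_C$, and $\hat G_i=G$.
\end{lemma}

\textit{Proof.}  Regard the root as the port of the branch $C=G$ at depth~$-1$.  For a branch $C$ at depth~$t$, the set~$U$ of heads of~$F_C$ consists of the nodes of~$C$ at distance $t+1$ from~$i$.  The components of $C-U$ are the branches~$C'$ at depth $t+1$ that are contained in~$C$, and each has $\partial C'\subseteq U$.  All edges between $B_t$ and $U$ belong to~$F_C$, so the exits of $F_C$ are exactly the edges in the sets~$F_{C'}$.

A path that avoids~$U$ cannot leave~$C'$, so exits into different branches are not linked.  By Lemma~\ref{lem:link} each $F_{C'}$ is a single group, and by (N2) it is not split.  The children of~$F_C$ are therefore the~$F_{C'}$, and the first claim follows by induction on~$t$.  Each branch occurs once, and a node at distance $t+1$ from~$i$ is a head only for the branch at depth~$t$ that contains it.  Thus every node is copied exactly once.~$\square$

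\begin{lemma}
\label{lem:narrow}
$G$ is narrow under each of the conditions (a), (b), and~(c) of Theorem~\ref{thm:exact}, and also if
\begin{enumerate}
\item[(d)] (N1) holds and no ball of radius $r+4$ contains a chordless cycle longer than~$r+2$.
\end{enumerate}
\end{lemma}

\textit{Proof for (a).}  A cycle with a chord is the sum of two shorter cycles, which gives (N1) by induction on length.  For (N2), let $x$ and $y$ be distinct nonadjacent nodes of~$\partial C$, so that the depth is $t\ge1$.  Take a shortest path from $x$ to~$y$ among those with interior in~$C$, and another among those with interior in~$B_{t-1}$.  No edge joins $C$ to~$B_{t-1}$, so the two paths form a chordless cycle.  Its length is at most~$r+2$, and hence $\dist(x,y)\le d$.~$\square$

This last observation is essentially that of Chepoi and Dragan~\cite{CD00}.  The other three cases are proved in Appendix~\ref{app:narrow}.

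Theorem~\ref{thm:exact} now follows.  By Lemmas~\ref{lem:unfold} and~\ref{lem:narrow} every unfolding equals~$G$, so by Theorem~\ref{thm:any} the estimates are exact.  The port~$F_C$ determines~$C$, which is the component of $G-\partial C$ containing its heads, and the children of~$F_C$ belong to strictly smaller branches.  No message therefore depends on itself, even indirectly, and the solution is unique.  We can evaluate each message once, after those of its children.  For fixed $r$ and maximum degree there are $\Ord(n)$ messages, each constructed and evaluated in a bounded number of operations.

\subsection{Long loops}
\label{sec:long}
We turn to Theorem~\ref{thm:long}.  Within a ball of radius~$r+4$, any cycle longer than $r+2$ has a chord that divides it into two shorter ones, so by induction all cycles in the ball are contractible.  It follows that the covering map $\tilde G\to G$ is an isomorphism on every ball of this radius.  In particular, no such ball in~$\tilde G$ contains a chordless cycle longer than~$r+2$.  Furthermore $\tilde G$ satisfies~(N1), because it is the network of nodes and edges of a simply connected complex whose faces are cycles of length at most~$r+2$.  By case~(d) of Lemma~\ref{lem:narrow}, $\tilde G$ is narrow, and by Lemma~\ref{lem:unfold} it is its own unfolding.

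But the children of a port are determined by a ball of radius~$r+3$.  The covering map therefore carries the children of each port of~$\tilde G$ one-to-one onto the children of its image in~$G$, and the two networks have the same unfoldings.  Hence $\hat G_i=\tilde G$.

For the percolation error, put $t=\lfloor L/2\rfloor-1$.  Each edge of~$B_t(i)$ outside a breadth-first spanning tree completes a closed walk from~$i$ of length at most $2t+1<L$, and these walks generate the fundamental group of the ball.  They are contractible, so the ball is the same in $G$ and~$\tilde G$.  For $s\le t$ the probability~$\pi_i(s)$ depends only on this ball.  The series for $H_i$ and $\hat H_i$ thus agree through order~$z^t$, and the remainder of each lies between 0 and~$z^{t+1}$.  Together with~\eqref{eq:sandwich} this proves~\eqref{eq:errH}.

For the spectral error, $g_i$ and $\hat g_i$ are averages of $1/(z-x)$ over two probability distributions on $[-\kappa,\kappa]$.  The moments of these distributions are weighted counts of closed walks from~$i$, so they agree at all orders below~$L$.  With $T_L$ the Chebyshev polynomial, the function
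\begin{equation}
\frac{1}{z-x}\biggl[1-\frac{T_L(x/\kappa)}{T_L(z/\kappa)}\biggr]
\end{equation}
is a polynomial in~$x$ of degree~$L-1$, and so has the same average under both.  On $[-\kappa,\kappa]$ it differs from $1/(z-x)$ by at most $1/(\eta|T_L(z/\kappa)|)$.  Writing $z/\kappa=\cosh(\alpha+\mathrm{i}\beta)$ with $\alpha\ge0$, we have $\sinh\alpha\ge\eta/\kappa$ and $|T_L(z/\kappa)|\ge\sinh L\alpha$.  This proves~\eqref{eq:errg} and with it Theorem~\ref{thm:long}.

The same reasoning gives information about the percolating cluster.  If $s_i$ is the size of the cluster of~$i$ in~$G$, then under the hypotheses of the theorem, for any $s\ge1$ and $0\le t<\lfloor L/2\rfloor$,
\begin{align}
(1-z^s)\Pr(s_i\ge s) &\le 1-\hat H_i(z) \nonumber\\
  &\le \Pr(s_i>t)+t(1-z).
\end{align}
The first inequality follows from $\hat H_i\le H_i$ and the second from $\hat H_i\ge z^t\Pr(s_i\le t)$.  Thus if $t\ll 1/(1-z)\ll s$, and clusters with sizes between $t$ and~$s$ are rare, then $1-\hat H_i(z)$ is close to the true probability that $i$ lies in a large cluster.

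\section{Limits of message passing}
Our equations leave two things to be desired.  They are not exact on a long chordless cycle, and their percolation messages can be large.  In this section we show that other methods must share both defects.

\subsection{Chordless cycles}
Call a method \textit{local} if, for some fixed~$R$, each message is held by a node and indexed by a pattern of nodes and edges within distance~$R$ of it, and the starting values, updates, and outputs are given by fixed rules that see only the ball of radius~$R$, with its parameters and current messages.  The rules must respect isomorphisms, so they cannot use node labels.  The answer is the limit of the outputs under parallel iteration.  The method of Ref.~\cite{CN19} is local.  So is ours, since we may hold a message for every port at each of its tails, whether or not it descends from a root, without changing the outputs.

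\begin{theorem}
\label{thm:hered}
Let $\mathcal{C}$ be a class of networks that contains every connected induced subgraph of each of its members.  For either of our two problems, some local method is exact throughout~$\mathcal{C}$ if and only if the chordless cycles in~$\mathcal{C}$ have bounded length.  The equations of order~$r$ are exact throughout~$\mathcal{C}$ if and only if none of these cycles is longer than~$r+2$.
\end{theorem}

Sufficiency is Theorem~\ref{thm:exact}.  Necessity follows from a symmetry argument that is standard in distributed computing~\cite{Angluin80}.  Every chordless cycle of a member of~$\mathcal{C}$ is itself a member.  On a sufficiently long cycle, with all $p_e=\frac12$ or with $\mat{A}$ the adjacency matrix, induction on the number of iterations shows that a local method produces the same messages as on an infinite path.  Its answer is thus independent of the length~$n$.  The true answer determines~$n$, because $H_i$ is a polynomial of degree~$n$ and $g_i$ has residue $1/n$ at $z=2$.  So the method is exact on only finitely many cycles.

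Finally, on a cycle with $n>r+2$ the two exits of a root are not linked, so our unfolding is the infinite path.  This has clusters with more than $n$ nodes and has fewer closed walks of length~$n$ than the cycle, so neither estimate is exact.

\subsection{Message size}
A port with $w$ tails carries a percolation message with
\begin{equation}
D_w = \mathcal{B}_{w+1}-1
\end{equation}
independent entries, where the Bell number~$\mathcal{B}_{w+1}$ counts the partitions of $w+1$ objects.  This grows like $w^{(1-o(1))w}$, and one might hope that something smaller would do, such as one number for each pair of tails.

To rule this out we allow a very general kind of method.  Fix a network and a value $0<z<1$.  A \textit{system of range~$R$} gives each node~$v$ a vector~$\vec{m}_v$ of real numbers, a set of equations, and an output, the last two involving only the vectors and the probabilities~$p_e$ within~$B_R(v)$.  The equations and outputs may have any form and may be designed for the particular network.  We call the system \textit{exact} if, on some nonempty open set of probability vectors~$\vec{p}$, it has a solution~$\vec{m}(\vec{p})$ that is continuous in~$\vec{p}$, and there is an $\epsilon>0$ such that, for each such~$\vec{p}$, every solution within~$\epsilon$ of~$\vec{m}(\vec{p})$ gives the output $H_v(z)$ at every node.  Any system with a unique, continuous, and correct solution qualifies.

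\begin{theorem}
\label{thm:size}
For all $w\ge1$ and $R\ge1$ there is a chordal network with maximum degree at most~$3w$, and a set~$W$ of $2Rw$ of its nodes, with the following properties.  For any $0<z<1$, every exact system of range~$R$ holds at least $D_w$ real numbers on~$W$.  The equations of order~1 form an exact system of range~1, whose ports have at most $w$ tails, and hold at most $6RD_w$ numbers on~$W$.
\end{theorem}

The proof, given in Appendix~\ref{app:size}, shows that the generating functions on one side of~$W$ respond to $D_w$ independent combinations of the probabilities on the other side.  In particular, no system of fixed range whose storage per node is polynomial, or even exponential, in the maximum degree can be exact on all chordal networks.

\section{Conclusions}
We have described message passing equations for percolation and matrix spectra in which messages belong to sets of edges, generated by a local rule.  At order~$r$ the equations are exact on the networks covered by Cantwell and Newman and on all networks with no chordless cycle longer than~$r+2$.  They converge on any finite network, and when the chordless condition holds in balls of radius $r+4$ their only error comes from loops that cannot be built out of short ones.  In the settings of Theorems~\ref{thm:hered} and~\ref{thm:size}, neither the condition on chordless cycles nor the size of the percolation messages can be substantially improved.

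Several questions remain.  Our results are analytic, and we have not tested the equations on empirical networks, where high degrees can make both the number of ports and the messages large.  Nor do we claim that they are more accurate than those of Ref.~\cite{CN19} on networks that satisfy none of our hypotheses.  On such networks wide groups of exits are split, and since the proof of Theorem~\ref{thm:any} applies to any way of splitting them there is room to optimize this step.  It would also be useful to know how far the messages can be compressed if a small error is allowed, a question on which Theorem~\ref{thm:size} is silent.

\appendix

\section{Narrow networks}
\label{app:narrow}
Here we prove the remaining cases of Lemma~\ref{lem:narrow}.  A cycle is \textit{isometric} if distances along it equal distances in~$G$.  Any other cycle has a shortcut and is therefore a sum of shorter cycles.  To establish (N1) it is thus enough to show that isometric cycles have length at most~$r+2$.

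\textit{Case (b).}  Two distinct nonadjacent nodes $x,y\in\partial C$ lie on a common cycle, by the construction in Section~\ref{sec:short}.  Hence $y$ is in~$N_x^{(r)}$, all of whose nodes are within distance~$d$ of~$x$.  This proves~(N2).  Next take an isometric cycle of length~$\ell$ and a node~$i$ on it.  The cycle has an edge~$uv$, not incident on~$i$, with $\dist(i,u)+\dist(i,v)+1=\ell$.  This edge is in~$N_i^{(r)}$, so it lies on a cycle through~$i$ of length at most~$r+2$, and therefore $\ell\le r+2$.

\textit{Case (c).}  The bound on~$\partial C$ follows Dourisboure and Gavoille~\cite{DG07}.  Let $\lambda\ge1$ be the tree-length, and root a decomposition that attains it at a bag containing~$i$.  The bags that meet a branch~$C$ at depth~$t$ form a subtree.  Let $Y$ be the one nearest the root.  Since $Y$ contains a node at distance at least $t+1$ from~$i$, all its nodes are at distance at least $t+1-\lambda$.  Any $x\in\partial C$ shares a bag with a node of~$C$, and that bag is $Y$ or a descendant of~$Y$.  A shortest path from $i$ to~$x$ therefore meets~$Y$, and does so within $\lambda-1$ steps of~$x$.  Thus any two nodes of~$\partial C$ are within distance $3\lambda-2\le d$, which is~(N2).

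Now take an isometric cycle of length $\ell\ge4$, a node $i$ on it, and $t=\lfloor\ell/4\rfloor$.  The two nodes of the cycle at distance~$t$ from~$i$ are at distance $2t$ from each other, and the far arc between them has its interior in a single branch at depth~$t$.  Hence $2t\le3\lambda-2$ and $\ell\le4t+3\le6\lambda-1<r+2$.  Triangles are also short enough, since $r\ge6$.

\textit{Case (d).}  We prove (N2) by induction on the depth~$t$, the case $t=0$ being trivial.  Let $C$ have depth $t\ge1$ and let $x,y\in\partial C$.  Follow shortest paths from $x$ and $y$ toward~$i$, and let $x_m$ and $y_m$ be the nodes reached after $m$ steps, where $1\le m\le t$.  Both are on the boundary of the branch at depth $t-m$ that contains~$C$, so by the induction hypothesis
\begin{equation}
\dist(x_m,y_m)\le d.
\label{eq:back}
\end{equation}
Taking $m=1$, we see that any two nodes of $\partial C$ are within distance~$d+2$.  To improve this to~$d$ we may assume that $x$ and $y$ are distinct and nonadjacent.  We will find a chordless cycle through both inside~$B_{r+4}(x)$.

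By Lemma~\ref{lem:link} there is a path from $x$ to~$y$ whose interior lies in~$C$ and stays within $\lfloor r/2\rfloor$ steps of the heads of~$F_C$.  Its nodes are within distance $d+3+\lfloor r/2\rfloor\le r+4$ of~$x$.

Next let $m=\min(t,\lfloor d/2\rfloor+1)$.  Walk from $x$ to~$x_m$, then by a shortest path to~$y_m$, and then to~$y$.  If $m=t$ the middle section is the single node~$i$.  Otherwise, by~\eqref{eq:back}, it stays within distance $t-m+\lfloor d/2\rfloor=t-1$ of~$i$.  In both cases the interior of the walk lies in~$B_{t-1}$, and its length is at most $2m+d\le2d+2\le r+4$.

Thus $B_{r+4}(x)$ contains a path from $x$ to~$y$ with interior in~$C$ and another with interior in~$B_{t-1}$.  Choose a shortest path of each kind within this ball.  No edge joins $C$ to~$B_{t-1}$, so they form a chordless cycle.  By hypothesis its length is at most~$r+2$, and so $\dist(x,y)\le d$.

\section{Lower bound on message size}
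\label{app:size}
Here we prove Theorem~\ref{thm:size}.  Write $D=D_w$.  Take a row of $2D+2R$ cliques with $w$ nodes each, and join every node of each clique to every node of the next.  To each of the first $D$ cliques attach one extra node, adjacent to the whole clique, and call these nodes $a_1,\dots,a_D$.  Attach nodes $b_1,\dots,b_D$ to the last $D$ cliques in the same way.  The network is chordal and its degrees are at most~$3w$.  Let $W$ be the union of the middle $2R$ cliques.  It separates the network into a left part and a right part, and no ball of radius~$R$ meets both.

The boundary of any branch is a single node or one of the cliques, so by Lemma~\ref{lem:unfold} our ports have at most $w$ tails.  A middle clique is the set of tails of two ports, one facing each way, and for $w\ge2$ each of its nodes is the sole tail of one more.  Holding each message at one of its tails, we use at most $2D+w\le3D$ numbers per middle clique.  Every tail of a port is adjacent to all its other tails and all its heads, so the system has range~1.  Its solution is unique, correct, and polynomial in~$\vec{p}$.  This proves the second half of the theorem.

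For the first half, number the nodes of each clique from 1 to~$w$, and let $x_l$ be the occupation probability of the edge from $b_l$ to node~1 of its clique.  We show below that the polynomial
\begin{equation}
\Delta(\vec{p}) = \det\biggl[\frac{\partial H_{a_k}(z)}{\partial x_l}\biggr]_{k,l=1}^D
\end{equation}
is not identically zero.  Given this, the bound follows by a cut-and-paste argument of a type used for economic mechanisms~\cite{MR74} and distributed computation~\cite{Abelson80}.

Suppose an exact system holds fewer than $D$ numbers on~$W$.  Choose a point of its open set at which $\Delta\ne0$, and vary only $x_1,\dots,x_D$.  In a small enough neighborhood the values $H_{a_1},\dots,H_{a_D}$ determine these variables uniquely, and the solutions $\vec{m}(\vec{p})$ are all within~$\epsilon$ of one another.  By the Borsuk--Ulam theorem a continuous map from an open subset of~$\mathbb{R}^D$ to a Euclidean space of lower dimension is not one-to-one.  So there are points $\vec{p}\ne\vec{p}'$ in the neighborhood whose solutions $\vec{m}$ and $\vec{m}'$ agree on~$W$.

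Let $\vec{m}''$ equal $\vec{m}$ on the left part and $\vec{m}'$ elsewhere.  On a ball that misses the right part, $(\vec{m}'',\vec{p}')$ coincides with $(\vec{m},\vec{p})$.  On a ball that misses the left part, it coincides with $(\vec{m}',\vec{p}')$.  Hence $\vec{m}''$ is a solution at~$\vec{p}'$, and since it is within~$\epsilon$ of~$\vec{m}'$ its outputs are correct.  But its outputs at the nodes~$a_k$ are those of $(\vec{m},\vec{p})$.  Thus all the $H_{a_k}$ take the same values at $\vec{p}$ and~$\vec{p}'$, a contradiction.

It remains to find one point at which $\Delta\ne0$.  As in lower bounds on the communication needed to decide connectivity~\cite{HMT88}, the rank comes from the lattice of partitions.  Set $p_e=1$ on the edges between equally numbered nodes of consecutive cliques and $p_e=0$ on all other edges within and between the cliques.  The row then acts as $w$ single nodes, each joined directly to the ghost with probability less than one.  Let $S=\{1,\dots,w,*\}$ and let $\sigma$ be the random partition of~$S$ into connected components.  We write $\sigma\le\tau$ if every block of~$\sigma$ lies in a block of~$\tau$, we write $|\tau|$ for the number of blocks of~$\tau$, and we write $\tau(s)$ for the block containing~$s$.

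We first need an identity, which is a form of the Potts representation of percolation~\cite{FK72}.  Count the colorings of~$S$ with $Q$ colors that are constant on the blocks of~$\sigma$ and give $s$ and $*$ different colors.  There are $Q^{|\sigma|-1}(Q-1)$ of them if $s\notin\sigma(*)$ and none otherwise.  On the other hand, each partition $\tau\ge\sigma$ with $s\notin\tau(*)$ is the set of color classes of $Q(Q-1)\cdots(Q-|\tau|+1)$ of them.  Dividing the resulting polynomial identity by $Q(Q-1)$ and setting $Q=1$ gives
\begin{equation}
\mathbf{1}\bigl[s\notin\sigma(*)\bigr] = \sum_{\tau\ge\sigma,\ s\notin\tau(*)} c_\tau,
\label{eq:potts}
\end{equation}
where $c_\tau=(-1)^{|\tau|}(|\tau|-2)!\ne0$.  From now on $\tau$ runs over the $D$ partitions of~$S$ that have at least two blocks.

Each extra node is joined directly to a random subset $Y$ of~$S$.  Let $1/u_s$ be the probability that $s\notin Y$.  Then $u_*=1/z$, while the vector $\vec{u}=(u_1,\dots,u_w)$ can be chosen freely in $(1,\infty)^w$, separately for each extra node.  For a subset $\beta\subseteq S$ put $u_\beta=\prod_{s\in\beta}u_s$, so that $\Pr(Y\subseteq\beta)=u_\beta/u_S$.  The probability that $Y$ lies within a single block of~$\tau$ is then $\Lambda_\tau/u_S$, where
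\begin{equation}
\Lambda_\tau(\vec{u}) = 1+\sum_{\beta\in\tau}(u_\beta-1).
\end{equation}
The event $\sigma\le\tau$ occurs when this is true for every extra node and no node of the row outside $\tau(*)$ is joined directly to the ghost.  Its probability~$P_\tau$ is therefore a positive constant times the product of $\Lambda_\tau/u_S$ over the extra nodes.

Define
\begin{equation}
\phi^s_\tau(\vec{u}) = 1-\frac{u_{\tau(s)}}{\Lambda_\tau(\vec{u})}.
\end{equation}
Given $\sigma\le\tau$, the probability that the set $Y$ of node~$a_k$ is nonempty and lies outside $\tau(*)$ is $\phi^*_\tau(\vec{u}^{a_k})$.  Now $a_k$ is disconnected from the ghost if and only if $Y$ is empty or its elements lie outside~$\sigma(*)$.  Applying~\eqref{eq:potts} to an element of~$Y$ and averaging, we get
\begin{equation}
H_{a_k}(z) = \frac{1}{u_S^{a_k}} + \sum_\tau c_\tau P_\tau\,\phi^*_\tau(\vec{u}^{a_k}).
\end{equation}
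Since $u_1\,\partial\ln(\Lambda_\tau/u_S)/\partial u_1=-\phi^1_\tau$ and $u_1^{b_l}=1/(1-x_l)$, it follows that
\begin{equation}
(1-x_l)\frac{\partial H_{a_k}}{\partial x_l}
  = -\sum_\tau \phi^*_\tau(\vec{u}^{a_k})\,c_\tau P_\tau\,\phi^1_\tau(\vec{u}^{b_l}).
\label{eq:factor}
\end{equation}
The right-hand side is a product of three $D\times D$ matrices, of which the middle one is diagonal and nonsingular.  For any $D$ linearly independent functions there are $D$ points at which their matrix of values is nonsingular.  It is thus enough to show that, for each fixed $s\in S$, the functions~$\phi^s_\tau$ are linearly independent.

Consider $\Lambda_\tau$ as a polynomial in $u_1,\dots,u_w$.  Each variable appears in exactly one term and to the first power.  There are at least two terms: if two blocks contain ordinary nodes this is clear, and otherwise $\Lambda_\tau=u_1\cdots u_w+1/z-1$.  Such a polynomial is irreducible.  For if it were a product of two nonconstant factors, they would involve disjoint sets of variables and one of them would have at least two terms, so that a variable of the other would appear in at least two terms of the product.

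Moreover no two of the $\Lambda_\tau$ are proportional.  They all equal $1/z$ at $\vec{u}=(1,\dots,1)$, so proportional ones would be equal.  But $\Lambda_\tau$ determines~$\tau$: its nonconstant terms give the partition of the ordinary nodes, and the coefficient $1/z\ne1$ marks the block, if any, that is joined to the ghost.

Now suppose that $\sum_\tau\xi_\tau\phi^s_\tau=0$ throughout $(1,\infty)^w$, and multiply by the product of all the~$\Lambda_\tau$.  In the resulting polynomial identity, $\Lambda_\tau$ must divide $\xi_\tau u_{\tau(s)}\prod_{\tau'\ne\tau}\Lambda_{\tau'}$.  It is irreducible and divides neither a monomial nor another~$\Lambda_{\tau'}$, so $\xi_\tau=0$.  The functions are therefore independent, the matrix~\eqref{eq:factor} is nonsingular for a suitable choice of probabilities, and $\Delta$ is not identically zero.

\end{document}
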